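# A Memory Threshold for Fast Relaxation in the Stochastic Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Minority Game in which winners keep their decision and losers switch independently with a common probability. This probability may be any function of the number $N$ of players and of the last $M$ outcomes. The players have no other memory and no clock. We determine how fast the best such rule brings the loss $\sigma^2$ to order one when $M\sim\mu\log_2\log_2N$ and $N\to\infty$. For $\mu>1$ the optimal time is asymptotic to $\frac{\mu}{\mu-1}\cdot\frac12\log_2N$, and for $0<\mu<1$ it is $\exp[(\log N)^{1-\mu+o(1)}]$. The lower bounds hold even for a random start and a target loss $N^{o(1)}$. They are attained by explicit rules that reach $\sigma^2=1+o(1)$ from every initial state.

## I. Introduction

A population that shares a scarce resource without communicating must find a good division and then keep it. The Minority Game [1] is a standard model of this problem:

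- Each of $N$ players, $N$ odd, repeatedly picks one of two sides, and the smaller side wins.
- The players are told which side won in each of the last $M$ rounds, but not by how much.
- The global loss $\sigma^2$ is the mean square of the difference between the two sides. It is $N$ for coin tossing and is never below $1$.

Reents, Metzler and Kinzel [2] let winners stay and losers switch with probability $p=2x/N$. For large $N$ they obtained the stationary loss $1+4x+\frac43x^2$, which is nearly optimal for small $x$, and they left the relaxation time for later work. That is where their strategy can be improved. Only about $x$ players move per round, so relaxation takes of order $\sqrt N$ rounds from a random start, as noted in Ref. [3], and of order $N$ rounds from the worst start.

Faster strategies have since been found by giving the players further resources. Dhar, Sasidevan and Chakrabarti [3] announce the size of the majority and obtain a time of order $\log\log N$. Biswas *et al.* [4] obtain order $\log N$ from an annealing schedule, which needs a common clock. In the related problem of task allocation with binary feedback, Cornejo *et al.* [5] prove a logarithmic bound for agents with a few private internal states.

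Here we ask what the public history alone can achieve. A longer history does not change the loss in the decision-table version of Ref. [2], but we show that it has a large effect on the relaxation time when it is used to choose $p$. We know of no earlier lower bound for this class of rules, and of no earlier rule in it that reaches bounded loss in $N^{o(1)}$ rounds.

Several ingredients are borrowed. Adapting a step size to a sequence of signs is the principle of adaptive delta modulation [6] and is closely related to zooming quantizers [7,8]. Ref. [8] also interleaves bisection with tests of the current scale. Those controllers keep the scale in an internal register, which our players lack. Using a bounded public history as a common state is familiar from repeated games; see Ref. [9] for a minority game. The markers and stuffed bits of Sec. V are standard devices of frame synchronization.

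## II. The Model

Let $\sigma_i(t)=\pm1$ be the decision of player $i$, and put

$$K(t)=\tfrac12\sum_i\sigma_i(t),\qquad S(t)=\operatorname{sign}K(t),\qquad y(t)=|K(t)|.$$

The history is $h(t)=(S(t-M+1),\dots,S(t))$. A *table* is any function $p:\{\pm1\}^M\to[0,1]$, and it may depend on $N$. All players use the same table:

- A player who wins at time $t$ repeats the decision.
- A player who loses switches with probability $p(h(t))$, independently of the others.

A constant table gives the model of Ref. [2]. The state $(K,h)$ is a Markov chain, with

$$K(t+1)=K(t)-S(t)\,\xi,\qquad \xi\sim\mathrm{Bin}\big(N/2+y(t),\,p(h(t))\big).\tag{1}$$

The loss at time $t$ is $\sigma^2(t)=4\,\mathbb E K(t)^2$. In a *random start* the $\sigma_i(0)$ are independent fair signs, and the $M-1$ earlier outcomes are fixed in advance in any way.

Let $\tau(N,M)$ be the least $t$ for which some table gives $\sigma^2(t')\le2$ for all $t'\ge t$ and all initial states. Logarithms are to base 2, and $L=\log N$.

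**Theorem.** *Let $N\to\infty$ and $M/\log L\to\mu\in(0,\infty)$. Then*

$$\tau=(1+o(1))\,\frac{\mu}{\mu-1}\,\frac L2\qquad\text{for }\mu>1,\tag{2}$$

$$\log\tau=L^{1-\mu+o(1)}\quad\text{and}\quad\tau/L\to\infty\qquad\text{for }\mu\le1.\tag{3}$$

*The same holds if only a random start is admitted. It also holds if the target $2$ is replaced by any target between $1+CM^{-1/3}$ and $N^{o(1)}$, where $C$ depends only on $\mu$.*

Equation (2) has a simple interpretation. Bisection reduces $y$ from $\sqrt N$ to $1$ in $L/2$ steps, provided the players know the current scale. Recording the scale occupies about $\log L$ of the $M$ remembered rounds, which leaves a fraction $1-1/\mu$ of the rounds for bisection. For $\mu<1$ there are fewer histories than binary scales. Sections III and IV prove the lower bounds, and Sec. V constructs the tables.

Throughout, $N$ is large, and the positive constants $C,c$ do not depend on the table or the initial state. A probability is *negligible* if it decays faster than every power of $N$. We write $Y(t)=\min_{t'\le t}y(t')$ and $s=\lceil\sqrt M\rceil$.

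We use two standard facts about a sum $X$ of independent Bernoulli variables, namely Bernstein's inequality and the bound on atoms:

$$\mathbb P(|X-\mathbb EX|\ge z)\le2e^{-z^2/(2\mathbb EX+z)},\qquad \max_k\mathbb P(X=k)\le\frac{C}{\sqrt{\operatorname{Var}X}}.\tag{4}$$

They imply that, from any state, a step with probability $p>0$ satisfies

$$\mathbb P(K(t+1)=k)\le C/\sqrt{Np}\qquad\text{for }|k|\le N/8.\tag{5}$$

For $p\le3/4$ this is the second bound in (4). For $p>3/4$ at least $3N/8$ losers would have to stay, which is exponentially unlikely.

## III. Bound for short histories

When the switching probabilities are small, the displacement depends essentially on how often each history has occurred, and not on the order of occurrence. With few histories, few displacements are available.

**Proposition 1.** *For every table, a random start, and all $M,T,r\ge1$,*

$$\mathbb P(Y(T)\le r)\le C\,r\,(T+1)^{2^M+1}N^{-1/5}.\tag{6}$$

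*Proof.* We may assume $r(T+1)^3\le N^{1/5}$. Call a step *large* if $p>N^{-3/5}$. Except with negligible probability, all other steps up to time $T$ have $\xi\le2N^{2/5}$.

Suppose $y(t_1)\le r$ with $t_1\le T$. Let $t_0\le t_1$ be the last time reached by a large step, or $0$ if there is none. Then $y\le3TN^{2/5}\le N/8$ throughout $[t_0,t_1]$.

Fix the value of $t_0$. From that time on, generate $\xi$ as the sum of two independent variables,

$$\mathrm{Bin}\big(\tfrac{N+1}2,\,p(h)\big)+\mathrm{Bin}\big(y-\tfrac12,\,p(h)\big).$$

Read the first variable from an independent list prepared for the history $h$, using a new entry at each visit. The probability that the second variable is nonzero at some step that is not large and has $y\le3TN^{2/5}$ is at most $3T^2N^{-1/5}$.

Outside this event, $K(t_1)-K(t_0)$ is determined by the lists and the number of visits to each history. Given the lists, $K(t_0)$ must therefore lie in a set of at most $(2r+1)(T+1)^{2^M}$ points of $[-N/8,N/8]$. A large step reaches each such point with probability at most $CN^{-1/5}$ by (5), and the same bound holds for the random start. Summing over $t_0$ gives (6). ∎

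If $\sigma^2(T)\le N^{o(1)}$, then $Y(T)\le N^{1/30}$ with probability tending to one. Hence

$$\log(T+1)\ge\frac{L/6-C}{2^M+1}.\tag{7}$$

This is the lower bound in (3) for $\mu<1$. It also shows that every fixed $M$ requires a power of $N$.

## IV. Bound for long histories

The constant in (2) needs a different argument, since a table need not keep a recognizable counter. We will show that whenever $Y$ falls repeatedly in quick succession, the recent outcomes reveal its scale. Most scales can then use only about $2^M/L$ histories, and this limits the progress made in the preceding $M$ steps.

**Proposition 2.** *Let $M/\log L\to\mu\in(0,\infty)$ and $T=O(L)$. For a random start and every $\varepsilon>0$, uniformly over all tables,*

$$\mathbb P\Big(\log Y(T)\ge\tfrac L2-\big(1-\tfrac1\mu\big)^+T-\varepsilon L\Big)\to1.\tag{8}$$

Round $T$ up to a multiple of $s$. Define the *level*

$$\Lambda(t)=\min\{\ell_0,\lfloor\log Y(t)\rfloor\},\qquad \ell_0=\lfloor L/2-6\log L\rfloor.$$

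It is nonincreasing, and $\Lambda(0)=\ell_0$ with probability $1-O(L^{-6})$.

Call a path *regular* if $K(0)$ and every $\xi$ lie within $L\sqrt N$ of their conditional means. Let $G$ be the event that the path is regular up to time $T$. Its complement is negligible. In this section a step is *large* if $p>L^{-2}$ and *small* otherwise. On $G$, all small steps together move $K$ by $o(N)$.

### A. The cost of hitting a small target

**Lemma 1.** *Let $u\ge1$, $t+u\le T$, $\ell\le\ell_0$ and $0<r\le2^{\ell_0}$. For every word $v$ of $u-1$ signs,*

$$\mathbb P\big(G,\ \Lambda(t)=\ell,\ (S(t+1),\dots,S(t+u-1))=v,\ y(t+u)\le r\big)\le C\,r\,2^{-\ell}\,\mathbb P(|\Lambda(t)-\ell|\le1).\tag{9}$$

*Proof.* Fix the signs $w=(S(0),\dots,S(t))$. We first show that for $|k|\le N/10$,

$$\mathbb P(w,\ \text{regular up to }t,\ \Lambda(t)=\ell,\ K(t)=k)\le2^{2-\ell}\,\mathbb P(w,\ |\Lambda(t)-\ell|\le1).\tag{10}$$

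Let $t_0\le t$ be the last time reached by a large step, or $0$ if there is none. It is determined by $w$. Take a path in the event on the left, and add an integer $j\in[0,2^{\ell-1}]$ to each of $K(t_0),\dots,K(t)$. The signs are unchanged, and the level changes by at most one. The new path ends at $k+j$, so it determines both $j$ and the old path. It remains to check that it has at least half the probability of the old path.

The binomial weights $f(n,\xi)=\binom n\xi p^\xi(1-p)^{n-\xi}$ satisfy

$$\frac{f(n+1,\xi)}{f(n,\xi)}=1+\frac{\xi-(n+1)p}{n+1-\xi},\qquad \frac{f(n,\xi+1)}{f(n,\xi)}=1+\frac{(n+1)p-\xi-1}{(\xi+1)(1-p)}.$$

In each step after $t_0$ the shift changes $n$ by $\pm j$ and preserves $\xi$. By regularity, the first ratio is $1+O(L/\sqrt N)$ for each unit of this change.

In the step into $t_0$ the shift changes only $\xi$. Since $y(t_0)\le N/8$, regularity forces $L^{-2}<p\le3/4$ there, so the second ratio is $1+O(L^3/\sqrt N)$. The same estimate applies to the initial distribution if $t_0=0$. The logarithm of the total ratio is thus $O(j(TL+L^3)/\sqrt N)=O(L^{-3})$, which proves (10).

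Now $w$ and $v$ fix the next $u$ switching probabilities. Consider the measure of the position on regular paths with these signs and with $\Lambda(t)=\ell$. Take it at the last time in $(t,t+u]$ reached by a large step, or at time $t$ if there is none. Only positions with $|k|\le N/10$ can lead to $y(t+u)\le r$. By (5) or (10), their masses are at most $C2^{-\ell}\,\mathbb P(w,|\Lambda(t)-\ell|\le1)$.

Each later step is small. It multiplies the largest mass by at most

$$\sum_{n\ge n'}\binom n{n'}(1-p)^{n'}p^{n-n'}=\frac1{1-p},$$

and the product of these factors is at most $2$. There are at most $4r$ half-integers in $[-r,r]$. Summing over them and over $w$ gives (9). ∎

The probabilities on the right of (9) sum over $\ell$ to at most $3$, and there are fewer than $2^u$ words of length less than $u$. Therefore

$$\mathbb P\big(G,\ \Lambda(t)-\Lambda(t+u)\ge u+i\big)\le C2^{-i}\qquad(i=0,1,\dots).\tag{11}$$

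Divide time into *blocks* $(t,t+s]$, with $t$ a multiple of $s$. For a given block, let $\delta$ be the total drop of $\Lambda$, let $\delta^*$ be the largest drop in one step, and call $(\delta-s)^+$ the *excess*. By (11),

$$\mathbb E[(\delta-s)^+;G]\le C,\qquad \mathbb E[\delta^*;G]\le C\log s.\tag{12}$$

Call the block *active* if $\delta\ge\delta^*+2$. In an active block let $t'<t''$ be the first and last times at which $\Lambda$ drops, and call $\ell=\Lambda(t')$ the level of the block. Then $2^\ell\le y(t')<2^{\ell+1}\le2^{\ell_0}$ and $y(t'')<2^{\ell-1}$, so

$$2^{\ell-1}<|K(t'')-K(t')|<2^{\ell+2}.\tag{13}$$

Different active blocks have different levels.

### B. The history reveals the level

The word $z=(S(t'-M+1),\dots,S(t''-1))$ specifies, for each step from $t'$ to $t''$, which side may switch and with what probability. Suppose these instructions are carried out regardless of the actual majority. The players then move independently. Let $q_\pm$ be the probability that a player who starts on side $\pm$ ends on the other side. Taking determinants of the $2\times2$ transition matrices gives $1-q_+-q_-=\prod(1-p)\ge0$. Define

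$$\omega=\sqrt{N(q_++q_-)},\qquad\lambda(z)=1+N|q_+-q_-|+\omega.$$

Start from any $k$ with $|k|\le2^{\ell_0}$. The displacement $X$ has mean $N(q_--q_+)/2-k(q_++q_-)$, and the last term is at most $\omega/4$ in absolute value. Its variance is at most $\omega^2$. With $Q=2^{4s}$ we claim that

$$\mathbb P\big(X\ne0,\ |X|\notin[\lambda/Q,\,Q\lambda]\big)\le C/\sqrt Q.\tag{14}$$

The upper tail follows from $\mathbb EX^2\le C\lambda^2$. For the lower tail we may assume $\lambda>Q$, and there are two cases.

- If $\omega<\lambda/\sqrt Q$, then $|\mathbb EX|\ge\lambda/3$, and Chebyshev's inequality gives $C/Q$.
- Otherwise $\lambda\le\sqrt{QN}<N/2$, so $q_\pm\le3/4$ and $\operatorname{Var}X\ge\omega^2/16$. The bound on atoms gives $C\lambda/(Q\omega)\le C/\sqrt Q$.

Call a block *atypical* if it contains any two times $t'<t''$ with $y(t')\le2^{\ell_0}$ whose displacement falls in the exceptional set of (14) for the word that actually occurred. Given the past at $t'$, there are fewer than $2^s$ possible words. For each of them, a real path that produces the word has the same probability as under the prescribed instructions. A block is therefore atypical with probability at most $Cs2^{-s}$.

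Let $H_\ell$ be the set of histories that begin some word $z$ of length less than $M+s$ with $|\log\lambda(z)-\ell|\le5s$. By (13), an active block of level $\ell$ that is not atypical has $h(t')\in H_\ell$. Each word contributes to at most $11s$ levels, so

$$\sum_\ell|H_\ell|\le11s\,2^{M+s}.$$

Call $\ell$ *crowded* if $|H_\ell|>2^{M+2s}/L$. At most $11s2^{-s}L$ levels are crowded.

### C. Summing the progress

Put $g=(M-\log L)^++3s$ and fix a time $t'\ge M$. Apply Lemma 1 with $t=t'-M$, $u=M$ and $r=2^{\ell+1}$. Summing over the histories in $H_\ell$, over $\ell$ and over the value of $\Lambda(t'-M)$ gives

$$\mathbb P\big(G,\ \exists\text{ uncrowded }\ell:\ h(t')\in H_\ell,\ y(t')<2^{\ell+1},\ \Lambda(t'-M)\ge\ell+g\big)\le C\,\frac{2^{M+2s-g}}L\le C2^{-s}.\tag{15}$$

Call an active block *bad* if it is atypical, has a crowded level, or contains a time at which the event in (15) occurs. The other active blocks are *good*. On $G$, a good block with $t'\ge M$ satisfies

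$$\Lambda(t'-M)-\Lambda(t')<g.\tag{16}$$

The expected number of bad blocks on $G$ is $O(s2^{-s}L)$, and each drops by at most $s$ plus its excess. An inactive block drops by at most $\delta^*+1$. By (12), the drops in all bad and inactive blocks, together with the excesses of all blocks, have expectation $o(L)$ on $G$.

To bound the good blocks, take the latest one and group it with all good blocks that meet its interval $(t'-M,t']$. By (16), the group drops by at most $g+2s$ plus the excesses of the two blocks at the ends of this interval. Remove the group and repeat as long as $t'\ge M$.

Successive values of $t'$ differ by at least $M$, so there are at most $T/M$ groups, and no block is charged to two groups. The good blocks left over drop by at most $M+s$ plus their excesses. On $G$ we obtain

$$\Lambda(0)-\Lambda(T)\le\frac{g+2s}{M}\,T+Z,\qquad Z\ge0,\quad\mathbb E[Z;G]=o(L).$$

Since $(g+2s)/M\to(1-1/\mu)^+$, Markov's inequality proves Proposition 2. ∎

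A loss $N^{o(1)}$ at time $T$ forces $\log Y(T)=o(L)$ in probability. Equation (8) therefore gives the lower bound in (2), and it gives $\tau/L\to\infty$ for $\mu\le1$.

## V. Solution for the optimal table

We now build a table that attains these bounds. As in Ref. [2] we write $p=2x/N$, and we call $x$ the *size* of the step. Record a step by the letter $1$ if it changes the majority and by $0$ otherwise. The history determines $S(t)$ and the last $m=M-1$ letters, which we call the *window*.

By (1), $y(t+1)=|y(t)-\xi|$, and the letter is $1$ exactly when $\xi>y(t)$. A population that knows a bound on $y$ can therefore write whatever it likes. A step of size zero writes $0$, and a step slightly larger than the bound writes $1$.

The table has two parts. A *script* writes a counter and brings $y$ down to a power of $L$. A *ladder* of step sizes finishes the descent, maintains the result, and restarts the script when necessary.

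### A. The script

Let $R=\lfloor M/2\rfloor$ and define three markers,

$$\mathsf F=01^s0,\qquad\mathsf B=01^{s+1}0,\qquad\mathsf E=01^{s+2}0.$$

The *frame* $\Phi_j$ consists of $\mathsf F$ followed by a payload. The payload contains the $\beta$ binary digits of $j$, least significant first, then one parity digit, then $d$ stars. A star is a letter whose value is left to the game. After every $s-1$ payload symbols, except at the very end, we insert $010$. The parity digit makes the number of prescribed ones in the frame even. All frames have the same length $P$, and we require $P\le m-3s-7$.

The script is

$$0^m\,1\,\star\ \mathsf B\ \Phi_J\,\Phi_{J-1}\cdots\Phi_1\ \mathsf E,\tag{17}$$

where $1\le J<2^\beta$ is chosen below. It has two versions.

- *Fast script* ($\mu>1$). Take $\beta=\lceil\log L\rceil$ and $d$ as large as possible. Each frame is written once.
- *Slow script* ($\mu\le1$). Take $d=1$ and $\beta$ as large as possible. Each frame is repeated until its star comes out as $1$.

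In both versions $P$ and $\beta+d$ equal $M-O(\sqrt M)$.

A *transcript* is any word obtained by executing (17), with any values of the stars. Its runs of at least $s$ ones occur only in the markers. Apart from the initial one, its runs of zeros have length at most $s+1$.

The *address* of a letter is its place in (17), so repetitions of a frame have the same addresses. A *script window* is a string of $m$ consecutive letters of a transcript, other than the last such string.

**Lemma 2.** *A script window determines the address of the next letter. It contains $0^{R+1}$, $\mathsf B$ or $\mathsf F$, and it does not contain $\mathsf E$. The only script window ending in $0^{R+1}$ is $0^m$.*

*Proof.* The claims about $\mathsf E$ and $0^m$ follow from the description of the runs. If the window contains $0^{R+1}$ or $\mathsf B$, the address can be read off by following the script from there.

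Otherwise the window begins after the first letter of $\mathsf B$. At most $s+2$ of its letters lie in $\mathsf B$ and at most $s+3$ in $\mathsf E$. At least $P+s+2$ consecutive letters therefore lie in frames. They include a complete $\mathsf F$, which locates the frame boundaries.

Let $i<P$ be the number of letters after the last boundary. If $i\le s+3$, the whole preceding frame is visible, and it determines what follows.

If $i>s+3$, the last $P$ letters consist of a suffix of a frame $\Phi_j$ and the complementary prefix of the next frame $\Phi_{j'}$. The difference $j-j'$ is known: it is $1$ in the fast script, and it is the last letter of $\Phi_j$ in the slow script. The visible low digits of $j'$ thus give the corresponding digits of $j$, and the suffix supplies the others. ∎

### B. Step sizes in the script

By Lemma 2, we may define the table on script windows as a function of the address. For the two letters after $0^m$ we use $p=1$ and then $p=1/2$. The first step puts everybody on one side. The second is then a fair coin toss, which leaves $y\le L\sqrt N$ except with negligible probability.

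Each later address carries a number $D$, intended as a bound on $y$, beginning with $D=L\sqrt N$. With $\Delta=D^{2/3}$, the rules are as follows.

| Letter to be written | Size $x$ | Next value of $D$ |
|---|---|---|
| $0$ | $0$ | $D$ |
| $1$ | $D+\Delta$ | $D+2\Delta$ |
| $\star$ (fast script) | $D/2$ | $D/2+\Delta$ |

For the fast script, let $J$ be the largest integer with $L\sqrt N\,2^{-Jd}\ge L^9$.

For the slow script, define

$$\Gamma=2N^{2^{-\beta}},\qquad D_0=L^9,\qquad D_j=D_{j-1}\min\{\Gamma,\,D_{j-1}^{1/4}\},$$

and let $J$ be the first index with $D_J\ge2L\sqrt N$. We reset $D$ to $D_j$ at the start of $\Phi_j$, and to $D_0$ at the start of $\mathsf E$. The star of $\Phi_j$ has size $D_{j-1}/2$.

The counter fits in both cases. In the fast script $J<L\le2^\beta$. In the slow script the factor $D_{j-1}^{1/4}$ is used $O(\log L)$ times and the factor $\Gamma$ at most $1+0.6\cdot2^\beta$ times, while $2^\beta=L^{\mu+o(1)}$.

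**Lemma 3.** *Start from any state with a script window other than $0^{m-1}1$. Outside an event of negligible probability the following holds. If the first step changes the majority, the game follows the script to its end within $T_0$ steps and ends with $y\le L^{\mu+10}$. Here $T_0=(1+o(1))\frac{\mu}{\mu-1}\frac L2$ for the fast script, and $\log T_0=L^{1-\mu+o(1)}$ for the slow script.*

*Proof.* Suppose $L^9\le D\le N^{0.7}$ and $x\le2D$. The mean of $\xi$ is $x(1+2y/N)$. For $y\le5D$ it is within $o(\Delta)$ of $x$, and in any case it is at most $4D$. By (4), outside an event of probability $Ce^{-cL^3}$,

$$\text{either }|\xi-x|<\Delta,\quad\text{or }y>5D\text{ and the majority does not change.}\tag{18}$$

We may assume (18) at each of the at most $T_0\le N$ steps.

A change of majority leaves $y<\xi<x+\Delta$, which is at most the next value of $D$. It therefore establishes the bound $y\le D$, whatever the starting position was. Once the bound holds, (18) shows that every prescribed letter is written correctly and that the three tabulated rules preserve the bound.

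*Fast script.* We have $D\ge L^9$ throughout, so $\Delta/D\le L^{-3}$. The script has length

$$JP+O(M)=(1+o(1))\,\frac Pd\,\frac L2=(1+o(1))\,\frac{\mu}{\mu-1}\,\frac L2.$$

Over these $O(L)$ steps, the terms $\Delta$ increase $D$ by a total factor of at most $2$. Thus $D\le2L\sqrt N$ always, and at the end $D\le2^{d+1}L^9\le L^{\mu+10}$.

*Slow script.* Writing $\mathsf B$ leaves $y\le2L\sqrt N\le D_J$. Within $\Phi_j$ we have $D\le2D_j\le N^{0.7}$ and $\Delta\le\Delta_j:=2D_j^{2/3}$. Since $D_j\le D_{j-1}^{5/4}$, we also have $P\Delta_j=o(D_{j-1})$. The star is therefore reached with $y\le D_j+o(D_{j-1})$.

If the star comes out as $1$, it leaves $y\le D_{j-1}$. If it comes out as $0$, it reduces $y$ by at least $D_{j-1}/3$ and leaves $y\le D_j$. In both cases the next frame, or $\mathsf E$, starts with a valid bound.

Two successive prescribed ones, with $\xi$ and $\xi'$ switchers, send $y$ to $y+\xi'-\xi\le y+4\Delta_j$. The number of prescribed ones in a frame is even. A complete frame with star $0$ therefore reduces $y$ by at least $D_{j-1}/4$, and each frame is used at most $4\Gamma+2$ times. The duration is $O(2^\beta\Gamma M)$, whose logarithm is $L2^{-\beta}+O(M)=L^{1-\mu+o(1)}$. At the end $y\le2L^9$. ∎

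### C. The ladder

On all other windows, the size depends only on $S(t)$ and on the *age* $a$, the number of zeros at the end of the window. Put $\theta=M^{-2/3}$ and $R_0=\lfloor M/4\rfloor$, and define

$$c_a=\theta a\quad(0\le a\le R_0),\qquad c_a=A\,c_{a-1}\quad(R_0<a\le R).$$

The constant $A=A(\mu)\ge2$ is chosen so large that $c_R\ge L^{\mu+11}$. Note that $c_R=L^{O(1)}$. With $\kappa=1-1/(2A)$, the sizes for $1\le a\le R$ are

$$x=c_a-c_{a-1}\quad\text{if }S=+1,\qquad x=\kappa\,(c_a-c_{a-1})\quad\text{if }S=-1.\tag{19}$$

For $a=0$ and for $a>R$ the size is zero. This completes the definition of the table.

If the age exceeds $R$, we say that the ladder is *exhausted*. By Lemma 2 the window then fills with zeros, and the script starts within $M$ steps.

Call a window *free* if it does not contain $0^{R+1}$, does not end in $11$, and its last complete marker, if any, is $\mathsf E$. By Lemma 2 a free window is not a script window. The last window of a transcript is free. The ladder never writes $1$ after $1$, so it cannot create a marker. A free window therefore stays free until the ladder is exhausted.

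A *run* is the period from one change of majority to the next. A ladder run that is not exhausted lasts at most $M$ steps. The factor $\kappa$ in (19) makes each return slightly shorter than the preceding overshoot, which gives a contraction.

**Lemma 4.** *Let $M^{1/4}\le u\le3c_R$, and put $U=c_R/(10A)$ and $\gamma=1-1/(4A)$. Suppose a ladder run starts with $y\le u$. With probability at least $1-e^{-cu}$, each of the following holds unless the ladder is exhausted first:*

*(i) the run ends with $y\le2Au$;*

*(ii) if the run has $S=+1$, the following run ends with $y\le\gamma u$.*

*For $u\le U$, the same event excludes exhaustion in these runs.*

*Proof.* Let $\eta=1/(100A^2)$, so that $\eta u\ge1$ for large $N$. Consider a run with $S=+1$ that starts at $y_0\le u$, and imagine that its steps continue past the change of majority. Let $X_a$ be the number of players who have switched up to and including the step of age $a$. It is binomial with mean $c_a+o(1)$. By (4) we may assume that $|X_a-c_a|\le\eta u$ whenever $c_a\le3A^2u$.

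The run ends no later than the first age with $c_a>y_0+\eta u$, and $c_a\le Ac_{a-1}+1$ for all $a$. Its final age $\rho$ and its final distance $y_1=X_\rho-y_0$ therefore satisfy

$$y_0-\eta u\le c_\rho\le A(y_0+\eta u)+1,\qquad y_1\le A(y_0+2\eta u).\tag{20}$$

The same argument applies for $S=-1$, with $\kappa c_a$ in place of $c_a$. This proves (i).

For (ii), let $X'_a$ be the corresponding counts in the following run, and assume $|X'_a-\kappa c_a|\le\eta u$ whenever $\kappa c_a\le3A^2u$. As before, this run ends at a distance $y_2\le A(y_1+2\eta u)$. If $y_0\le8\eta u$, then $y_2\le11A^2\eta u\le\gamma u$.

If $y_0>8\eta u$, we use

$$\Big|X'_\rho-y_1-\Big(y_0-\frac{c_\rho}{2A}\Big)\Big|\le2\eta u.$$

By (20), $X'_\rho-y_1\ge y_0/2-3\eta u>0$. The second run thus ends by age $\rho$, and

$$y_2\le X'_\rho-y_1\le\Big(1-\frac1{2A}\Big)y_0+3\eta u\le\gamma u.$$

Finally, if $u\le U$, then $\kappa c_R>2Au+\eta u$, so both runs end by age $R$. ∎

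### D. Relaxation from an arbitrary state

Call a time *calm* if a run with $S=+1$ starts there, the window is free, and $y\le U$. We first show that, except with negligible probability, a calm time occurs by $T_1=T_0+CM$.

A completed script leaves a free window and $y\le L^{\mu+10}$. Its last step has size zero, like the first step of a ladder run. By Lemma 4(i), a calm time follows after at most two runs.

Now take any initial state, and consider the steps from the times $1,\dots,3M$.

*Case 1: one of them is a script step that changes the majority.* Lemma 3 applies, unless the window was $0^{m-1}1$. That window can only have come from $0^m$, because the step from $10^{m-1}$ has size zero. Lemma 3 then applies one step earlier. In either case the script is completed.

*Case 2: there is no such step.* The window at time $2M$ contains no $11$, since the ladder cannot write it. It contains no $0^{R+1}$, since that would have started the script by time $3M$. The window is therefore free.

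Every change made by the ladder leaves $y<\xi\le3c_R=30AU$, except with negligible probability. A bounded number of applications of Lemma 4 now leads, within $O(M)$ steps, either to a calm time or to exhaustion. After exhaustion Lemma 3 applies. This proves the claim about $T_1$.

By Lemma 4 with $u=U$, calm times then recur at intervals of at most $2M$ up to time $N$, again except with negligible probability.

It remains to bound the loss at time $T_2=T_1+M^3$. Fix $u\in[M^{1/4},U]$. Starting at the first calm time after $T_1$, apply Lemma 4 successively with the bounds $\max\{u,\gamma^iU\}$, $i=0,1,\dots$. Since $\log U=O(M)$, the bound reaches $u$ within $O(M^2)$ steps. The distance $y$ can increase only at a change of majority. Its maximum $\hat y$ over $[T_2-2M,T_2]$ therefore satisfies

$$\mathbb P(\hat y>2Au)\le M^3e^{-cu}+\text{negligible}.\tag{21}$$

Summing (21) over dyadic values of $u$, and using $\hat y\le N$, shows that the event $\hat y>2AM^{1/4}$ contributes $O(1/M)$ to the loss.

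A run that starts with $y\le2AM^{1/4}$ lasts beyond age $R_0$ with probability at most $e^{-cM^{1/3}}$, because $c_{R_0}$ is of order $M^{1/3}$. Such runs contribute another $O(1/M)$.

In the remaining case, the last change of majority up to $T_2$ was made by one of the last $M$ steps, and that step had size at most $\theta$. If $\xi$ players switched in it, then $y(T_2)\le\xi-\frac12$, so $4y(T_2)^2-1\le4\xi(\xi-1)$. Any step of size at most $\theta$ has $\mathbb E\,\xi(\xi-1)\le4\theta^2$. Summing over the $M$ possible steps gives

$$\sigma^2(T_2)\le1+16M\theta^2+O(1/M)=1+O(M^{-1/3}).\tag{22}$$

This bound is uniform in the initial state, so by the Markov property it holds at all later times. Since $T_2=T_0+O(M^3)=T_0+o(L)$, the upper bounds in (2) and (3) follow. The theorem is proved. ∎

## VI. Concluding remarks

The strategy of Ref. [2] can keep its nearly perfect stationary loss and still relax in logarithmic time from any state, provided $p$ depends on a history of $\mu\log_2\log_2N$ rounds with $\mu>1$. The optimal speed is $1-1/\mu$ halvings of the imbalance per round, and it vanishes continuously at $\mu=1$.

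The limit $\mu\to\infty$ of (2) cannot be improved by private memory or a clock. Consider any identical, independently randomizing players who start from independent, identically distributed states and observe only the outcomes. If a fixed sequence of outcomes is fed to them, the number on one side is binomial, and its atoms in $[3N/8,5N/8]$ are at most $C/\sqrt N$. Summing over the sequences gives $\mathbb P(Y(T)\le r)\le Cr2^T/\sqrt N$ for $1\le r\le N/8$. This is the usual counting argument of quantized control [8], and it shows that $(1-o(1))L/2$ rounds are needed by all such players. The factor $\mu/(\mu-1)$ is the additional cost of having only a lose-shift table of the public history.

Our results are asymptotic, and the construction is not tuned for populations of practical size. Propositions 1 and 2 assume that winners stay and that all losers use one table, and we do not claim that the tables are equilibria for selfish players. It remains open whether letting winners switch changes the threshold, and how $\tau$ behaves in detail when $M-\log_2\log_2N=o(\log\log N)$.
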